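# Diffusion Models under Lattice Noise: Sharp Step Complexity and the Role of the Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian increments of a diffusion sampler can be replaced by Rademacher or other lattice-valued variables. We determine, up to logarithmic factors, how many steps the sampler then needs if the learned score is $L$-Lipschitz and accurate in $L^2$. For standard Gaussian data in $\mathbb R^d$, Gaussian increments need $\Theta(\sqrt d)$ steps for every $L$. With the usual linear schedule, lattice increments need
$$\widetilde\Theta\big(\sqrt d+\min\{dL^2,\ d^{2/3}L^{7/3},\ L^5\}\big)$$
steps. The exponents depend on the schedule, and we compute them from the flatness of its signal curve. The lower bound is an explicit score with vanishing error that sends the lattice sampler to distance $e^{cL}$ from the data, with probability close to one. For arbitrary data, $\widetilde O(dL^2)$ steps suffice to match the Gaussian sampler, and this order is attained.

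## 1 INTRODUCTION

A diffusion model generates data by simulating a reverse-time stochastic differential equation (SDE) whose drift contains a learned score (Ho et al., 2020; Song et al., 2021). Each of its $T$ steps consumes a Gaussian vector. Choi and Fan (2025) propose cheaper variables with the same mean and variance, chiefly Rademacher signs. Under Lipschitz assumptions they state a strong error of order $\sqrt{d/T}$. Their constant comes from Grönwall's inequality and grows at least exponentially with the Lipschitz constant of the network.

The best analyses of Gaussian samplers do not involve that Lipschitz constant at all. They only ask that the learned score be accurate in $L^2$ along the forward process (Chen et al., 2023a; Benton et al., 2024). It is natural to ask how much of this guarantee survives noise substitution. We show that a polynomial dependence on the Lipschitz constant is both necessary and sufficient, and for Gaussian data we identify the polynomial.

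**Contributions.** To a schedule we attach an order $r$, defined in Section 3.1. Constant schedules have $r=1$, and the usual linear schedule has $r=2$. Put
$$\mathcal T_r=\min\Big\{dL^2,\ \big(d^{2r-2}L^{4r-1}\big)^{1/(2r-1)},\ L^{2r+1}\Big\},\qquad \mathcal T_\infty=dL^2 .$$

- **Lower bound.** For $T$ between $L^2$ and $\mathcal T_r/\mathrm{polylog}\,L$, an $L$-Lipschitz score with vanishing error makes the lattice sampler fail on Gaussian data (Theorem 3.3).
- **Matching upper bound.** Up to logarithms, $\sqrt d+\mathcal T_r$ steps suffice for every accurate $L$-Lipschitz score (Theorems 3.7 and 3.8).
- **Arbitrary data.** Noise substitution changes the output law by $O(L\sqrt{d/T}\log T)$ in bounded Lipschitz distance (Theorem 3.10). The lower bound shows that the resulting step count is optimal up to logarithms for $C\log L\le d\le L$, and for all $d\ge C\log L$ when $r=\infty$.

## 2 PRELIMINARIES

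Positive constants $c,C$ depend only on the schedule and the noise law, and may change from line to line. We assume $L\ge2$ and $T\ge C$. Tildes hide powers of $\log(dL)$. We write $\gamma_d=\mathcal N(0,I_d)$ and $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$. The letters $N,N_i$ denote standard Gaussian variables or vectors.

### 2.1 Grönwall's Inequality and Triangular Discrimination

We use Grönwall's inequality in the following form. If nonnegative numbers satisfy $x_k\le a+\sum_{j<k}b_jx_j$ for all $k$, then $x_k\le a\exp(\sum_{j<k}b_j)$.

For laws $P,Q$ with densities $p,q$, let $\Delta(P,Q)=\int (p-q)^2/(p+q)$. This divergence is convex, and $\mathrm{TV}\le\sqrt\Delta$. Part (i) below is a form of the Hellinger chain rule of Jayram (2009).

**Lemma 2.1.**

(i) Let $P,Q$ be equivalent laws of $(Z_0,\dots,Z_M)$ that agree on $Z_0$. Let $P_i,Q_i$ be the conditional laws of $Z_{i+1}$ given the past. Then $\Delta(P,Q)\le4\,\mathbb E_P\sum_i\Delta(P_i,Q_i)$.

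(ii) If $0\le F\le b$, then $\mathbb E_PF\le3\,\mathbb E_QF+b\,\Delta(P,Q)$.

(iii) Let $G$ have i.i.d. coordinates with a smooth positive density $f$ and Fisher information $I=\int f'^2/f$. Then $\Delta(G+v,G)\le I|v|^2/2$.

*Proof.* (i) For densities $p,q$ and $\Lambda>0$,
$$\int\frac{p^2}{p+\Lambda q}-\frac1{1+\Lambda}=\frac{\Lambda^2}{(1+\Lambda)^2}\int\frac{(p-q)^2}{p+\Lambda q}\le\Delta(p,q).$$
Let $\Lambda_i$ be the likelihood ratio $dQ/dP$ of $(Z_0,\dots,Z_i)$. By the inequality, $\mathbb E_P(1+\Lambda_i)^{-1}$ increases by at most $\mathbb E_P\Delta(P_i,Q_i)$ at step $i$. By the identity with $\Lambda=1$, its total increase is $\Delta(P,Q)/4$.

(ii) By Cauchy–Schwarz,
$$\mathbb E_PF-\mathbb E_QF\le\sqrt{b\Delta\,(\mathbb E_PF+\mathbb E_QF)}\le\tfrac12\big(b\Delta+\mathbb E_PF+\mathbb E_QF\big).$$

(iii) With $g=f^{\otimes d}$, we have $\Delta\le2\|\sqrt{g(\cdot-v)}-\sqrt g\|_2^2\le2\|v\cdot\nabla\sqrt g\|_2^2=I|v|^2/2$. ∎

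### 2.2 Diffusion Models

**Forward process.** We use the variance-preserving SDE with a smooth schedule $\beta:[0,1]\to(0,\infty)$. Time is indexed in the sampling direction, so $t=0$ is noise and $t=1$ is data. Until Section 3.4 the data law is $\gamma_d$. Every forward marginal is then $\gamma_d$, and the true score is $-x$.

**Reverse process.** Let $h=1/T$ and $\beta_k=\beta(kh)$. Given score estimates $s_k:\mathbb R^d\to\mathbb R^d$, the Euler–Maruyama sampler is
$$X_{k+1}=X_k+h\beta_k\big(\tfrac12X_k+s_k(X_k)\big)+\sqrt{h\beta_k}\,E_k,\qquad X_0\sim\gamma_d .$$
We call the score $L$-Lipschitz if every $s_k$ is. Its error $\varepsilon$ is defined by
$$\varepsilon^2=h\sum_{k<T}\int|s_k(x)+x|^2\,d\gamma_d(x).$$

**Noise.** The coordinates of the $E_k$ are independent copies of a symmetric variable $\xi$ with variance one and a finite exponential moment. The noise is *lattice* if $\xi\in\lambda\mathbb Z$ almost surely for some $\lambda>0$.

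**Step complexity.** Let $d_{\rm BL}(P,Q)$ be the supremum of $|\int f\,d(P-Q)|$ over 1-Lipschitz $f:\mathbb R^d\to[0,1]$. Fix a small constant $\varepsilon_0=\varepsilon_0(\beta,\xi)>0$. Define $T^*(d,L)$ as the least $T_0$ such that $d_{\rm BL}(X_T,\gamma_d)\le1/10$ for all $T\ge T_0$ and all $L$-Lipschitz scores with $\varepsilon\le\varepsilon_0$.

### 2.3 Prior Works on Score Error and Discrete Noise

The closest example is that of Li et al. (2024). They use an arbitrarily small score error to round the last step of the probability flow ODE onto a fine lattice, which ruins convergence in total variation. We borrow the idea of steering onto a lattice. Their score is discontinuous, and it barely moves the sample.

Zhou (2026) shows that small score errors do not guarantee Wasserstein convergence, which is one reason to use bounded test functions. Cao et al. (2026) study robustness to score error for Langevin dynamics. Giles et al. (2018) and Duffield et al. (2025) study SDE solvers driven by discrete randomness.

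Our upper bounds use three earlier ideas:

- A comparison can be restarted after each period of length $1/L$ by short-time regularization (Chen et al., 2023b; Altschuler and Chewi, 2024).
- Unequal weights can destroy the lattice structure of a Rademacher sum (Klartag and Sodin, 2012).
- Fisher information can be bounded through characteristic functions and three independent summands (Bobkov et al., 2014).

**Our Contribution.** We determine the step count at which lattice noise becomes safe for Lipschitz scores. To our knowledge, neither this threshold nor its dependence on the schedule has appeared before.

## 3 MAIN RESULTS

### 3.1 Rescaling the Euler–Maruyama Scheme

Put $\mu_k=\prod_{j<k}(1-h\beta_j/2)^{-1}\in[1,C]$ and $Y_k=\mu_kX_k$. Then
$$Y_{k+1}=Y_k+h\,u_k(Y_k)+a_kE_k,\tag{1}$$
where
$$u_k(y)=\mu_{k+1}\beta_k\big(s_k(y/\mu_k)+y/\mu_k\big),\qquad a_k=\mu_{k+1}\sqrt{h\beta_k}.$$
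Choosing $s_k$ is equivalent to choosing $u_k$. We have $1+\operatorname{Lip}u_k\asymp1+\operatorname{Lip}s_k$ and $\varepsilon^2\asymp h\sum_k\mathbb E|u_k(\mu_kN)|^2$. Since $\mu_{k+1}^2-\mu_k^2=a_k^2(1-h\beta_k/4)$,
$$1+\sum_{j<k}a_j^2=\mu_k^2+\frac h4\sum_{j<k}\beta_ja_j^2.\tag{2}$$
The normalized step lengths satisfy
$$A_k:=a_k/\sqrt h=A(kh)+O(h),\qquad A(t)=\sqrt{\beta(t)}\exp\Big(\tfrac12\int_0^t\beta\Big).\tag{3}$$
Here $A^2$ is proportional to the slope of the signal curve $\bar\alpha(t)=\exp(-\int_t^1\beta)$.

We assume that the schedule has an *order* $r$ in the following sense.

- $r=1$ if $A'$ has no zero in $[0,1]$. We set $t_0=0$.
- $2\le r<\infty$ if the largest multiplicity of a zero of $A'$ is $r-1$, attained at some $t_0<1$.
- $r=\infty$ if $A$ is constant on an interval. We let $t_0$ be its left endpoint.

For finite $r$, let $w_*$ be the point of $[1/L,1]$ nearest to $(L/d)^{1/(2r-1)}$. Then
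$$\mathcal T_r=\min\{dL^2w_*,\ L^3w_*^{2-2r}\}.\tag{4}$$
The three terms defining $\mathcal T_r$ correspond to $d\le L$, $L\le d\le L^{2r}$ and $d\ge L^{2r}$. In the middle range, the two terms of (4) are equal. For $r=\infty$, set $w_*=1$.

We first record the standard baseline.

**Proposition 3.1.** With Gaussian noise, $\mathrm{TV}(X_T,\gamma_d)\le C(\varepsilon+\sqrt d/T)$ for every measurable score. With any noise and the exact score, $d_{\rm BL}(X_T,\gamma_d)\ge1/2$ if $T\le c\sqrt d$.

*Proof.* The transition $x\mapsto\sqrt{1-h\beta_k}\,x+\sqrt{h\beta_k}\,N$ preserves $\gamma_d$. It has the same covariance as the Gaussian sampler's transition, and the means differ by $h\beta_k(s_k(x)+x)+O(h^2)x$. The KL divergence of the stationary path law from the sampler's path law is thus at most $C(\varepsilon^2+dh^2)$. Pinsker's inequality gives the first claim.

With the exact score, $X_T$ has i.i.d. coordinates with bounded fourth moment. By (2), their variance is at least $1+ch$. By Chebyshev's inequality, each of the events $|X_T|^2\ge d+cdh-C\sqrt d$ and $|N|^2\le d+C\sqrt d$ has probability at least $0.9$. The first radius exceeds the second by at least one when $h\sqrt d$ is large. ∎

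### 3.2 A Lower Bound for Noise Substitution

If all the $a_k$ were equal, lattice noise would not move $Y_k$ modulo $\lambda a_k$. In general, the steps taken during time $1/L$ perturb this residue with variance about $T|A'|^2/L^3$, in units of the lattice spacing. Where this is small, a Lipschitz drift can write a pattern into the residues and read it later.

Our score copies such a pattern between groups of coordinates until it has had time to build a coarser pattern, one that survives the full noise. The coarse pattern then triggers a large drift. Each pattern is rare under $\gamma_d$, so only the first writing step contributes appreciably to $\varepsilon$.

Let $\psi(x)=\sin(2\pi x)/(2\pi)$.

**Lemma 3.2.** There are absolute constants $K,\kappa>0$ with the following property. Let $n\ge K$, let $\theta_0$ be uniform modulo one, and let $\zeta_0,\dots,\zeta_{2n-1}$ be independent centered variables with total variance at most $\kappa$. If
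$$\theta_{k+1}=\theta_k-\tfrac Kn\psi(\theta_k)\mathbf 1_{k<n}+\zeta_k\pmod 1,$$
then $\mathbb E\max_{n\le k\le2n}\langle\theta_k\rangle^2\le1/200$.

*Proof.* Lift the recursion to $\mathbb R$ with $|\theta_0|\le1/2$, and let $\bar\theta$ solve it without noise. Since $0\le\psi(x)/x\le1$ on $[-1/2,1/2]$, the sequence $|\bar\theta_k|$ is nonincreasing. For $|x|\le0.499$ we have $\psi(x)/x\ge c_0>0$. Hence, for large $K$,
$$\mathbb E\bar\theta_n^2\le0.002/4+e^{-2c_0K}\le0.001.$$
Grönwall's inequality gives $\max_k|\theta_k-\bar\theta_k|\le e^K\max_k|\sum_{j<k}\zeta_j|$. By Doob's inequality, its second moment is at most $4e^{2K}\kappa\le0.001$ for small $\kappa$. The expectation in the lemma is therefore at most $0.004$. ∎

**Theorem 3.3.** Let the noise be lattice, $L\ge C$ and $T\ge L^2$. Suppose that some $w\in[CL^{-1}\log L,\,c]$ satisfies
$$T\le\frac{c\,dL^2w}{\log L},\qquad Tw^{2r-2}\le cL^3,\tag{5}$$
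where the second condition is omitted if $r=\infty$. Then there is an $L$-Lipschitz score such that
$$\varepsilon^2\le C\Big(\frac LT+\frac1{L^2}\Big)\log L,\qquad \mathbb P\big(X_{T,1}\ge e^{cL}\big)\ge1-\frac CL .$$

*Proof.* It suffices to construct $u_k$ with Lipschitz constant $CL$. The theorem then follows by replacing $L$ with a fixed fraction of $L$.

*Step 1: time slots.* Set
$$n=\lceil T/L\rceil,\quad S=\lceil wL\rceil,\quad p=\lceil C_0\log L\rceil,\quad m_1=\lceil p\max(1,T/L^3)\rceil,\quad m=\Big\lceil\frac{pT}{L^2w}\Big\rceil,$$
where $C_0$ is a large absolute constant.

Starting at step $\lceil t_0T\rceil$, take consecutive *short slots* $I_0,\dots,I_{2S}$ of $n$ steps each. Follow them by *long slots* $I_{2S+1},\dots,I_M$ of $Sn$ steps each, as many as fit before time $(1+t_0)/2$. The remaining steps form the *final phase*.

We have $M\le L$, and the short slots lie in $[t_0,t_0+Cw]$. Since $w$ is small, the long slots together last at least $t_1=(1-t_0)/4$. So does the final phase.

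*Step 2: marks.* For $1\le i\le M$, mark $i$ consists of a coordinate set $J_i\subset\{2,\dots,d\}$, a spacing $\ell_i$ and a shift $z_i\in[0,1)^{J_i}$. It is read during $I_i$ and written during $W_i=I_{i-1}$, except that $W_{2S+1}=I_{S+1}\cup\dots\cup I_{2S}$. Thus $W_i$ immediately precedes $I_i$ and has the same length.

- For a short mark ($i\le2S$), let $|J_i|=\min(2^{i-1}m_1,m)$. Let $\ell_i=\lambda\bar a_i$, where $\bar a_i$ is the value of $a_k$ at the first step of $W_i$.
- For a long mark ($i>2S$), let $|J_i|=p$ and $\ell_i=C_1\sqrt w$. Choose $C_1$ so that $\sum_{k\in W_i\cup I_i}a_k^2\le\kappa\ell_i^2$.

All spacings are at most one, and $p\le|J_i|\le m$. Since $m/m_1\le2L^2\le2^S$, we have $|J_i|=m$ for $S<i\le2S$.

By (5), $4m+1\le d$. We may therefore draw the $J_i$ from four disjoint pools, according to whether $i$ is short or long and odd or even. Marks in the same pool have disjoint intervals $W_i\cup I_i$.

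*Step 3: the score.* Define a statistic $q_i$, a gate $g_i$ and a writing field $v_i$ by
$$q_i(y)^2=\frac1{|J_i|}\sum_{j\in J_i}\Big\langle\frac{y_j}{\ell_i}+z_{i,j}\Big\rangle^2,\qquad g_i=\min\{1,(2-10q_i)_+\},$$
$$v_i(y)=-\frac{K\ell_i}{h|W_i|}\sum_{j\in J_i}\psi\Big(\frac{y_j}{\ell_i}+z_{i,j}\Big)\mathbf e_j .$$
Put $g_0=1$. Before $I_0$, let $u_k=0$. For $k\in I_i$, let
$$u_k=g_i\cdot\Big(\sum_{i':\,k\in W_{i'}}v_{i'}+\mathbf 1_{i>2S}\,\frac{4\sqrt L}{t_1}\,\mathbf e_1\Big).$$
The sum has at most two terms. In the final phase, let $u_k(y)=L(y_1-\sqrt L)_+\mathbf e_1$.

*Step 4: the Lipschitz constant.* Put $R_i=\ell_i\sqrt{|J_i|}$. Then
$$\operatorname{Lip}g_i\le\frac{10}{R_i},\qquad \operatorname{Lip}v_i\le KL,\qquad \|v_i\|_\infty\le\frac{KR_i}{h|W_i|}\le KLR_i .$$
It remains to check that each field multiplied by $g_i$, $i\ge1$, has norm at most $CLR_i$.

- Consecutive marks of the same type satisfy $R_{i+1}\le CR_i$.
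- For $S<i\le2S$, we have $LR_i\ge cL\sqrt{hm}\ge c\sqrt{p/w}$, while $\|v_{2S+1}\|_\infty\le C\sqrt{p/w}$.
- For $i>2S$, we have $LR_i\ge cL\sqrt w\ge c\sqrt L$, which covers the constant field.

Hence $\operatorname{Lip}u_k\le CL$.

*Step 5: the score error.* In $I_0$ we have $\|u_k\|_\infty^2\le CL^2hm_1$. This slot lasts at most $2/L$, so it contributes at most $Cp(L/T+L^{-2})$ to $\varepsilon^2$.

In the other slots, $\|u_k\|_\infty^2\le CpL$. Let $y=\mu_kN$. Since $\mu_k\ge1\ge\ell_i$ and $\langle x\rangle^2\ge(1-\cos2\pi x)/(2\pi^2)$, each term averaged in $q_i(y)^2$ has mean at least
$$(1-e^{-2\pi^2})/(2\pi^2)>0.05.$$
The gate vanishes unless $q_i^2<0.04$. By Hoeffding's inequality, this event has probability at most $e^{-cp}\le L^{-4}$. These slots thus contribute at most $CpL^{-3}$.

The final phase contributes at most $CL^2e^{-cL}$. The claimed bound on $\varepsilon$ follows, for every choice of shifts.

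*Step 6: the gates stay open.* Let $\widetilde Y$ solve (1) with the same initial point and noise, but with every gate replaced by one. Choose the shifts independently and uniformly at random.

Fix $i$ and condition on the state at the start of $W_i$, which is independent of $z_i$. During $W_i\cup I_i$, the only drift acting on $J_i$ is $v_i$, and it acts only during $W_i$. The phases $\widetilde Y_{k,j}/\ell_i+z_{i,j}$, $j\in J_i$, are therefore independent processes of the form in Lemma 3.2.

For a long mark, the variance condition holds by the choice of $\ell_i$. For a short mark, $\bar a_iE_{k,j}/\ell_i$ is an integer, so we may take $\zeta_k=(a_k-\bar a_i)E_{k,j}/\ell_i$. On the short slots, $|A'|\le Cw^{r-1}$ (and $A'=0$ if $r=\infty$). By (3) and (5),
$$\sum_k\mathbb E\zeta_k^2\le Cn\Big(\frac{w^{r-1}}L+h\Big)^2\le C\Big(\frac{Tw^{2r-2}}{L^3}+\frac1L\Big)\le\kappa .$$
Lemma 3.2 and Hoeffding's inequality now give
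$$\mathbb P\Big(\max_{k\in I_i}q_i(\widetilde Y_k)>0.1\Big)\le e^{-cp}\le L^{-4}.$$
Take a union bound over $i$. By averaging, there are deterministic shifts for which, with probability at least $1-L^{-3}$, every gate equals one along $\widetilde Y$ whenever it is read. Fix these shifts. On this event, $Y=\widetilde Y$ by induction on $k$.

*Step 7: divergence.* Let $k_1$ be the first step of the final phase, and put $D_k=\widetilde Y_{k,1}-\sqrt L$. The long slots add at least $4\sqrt L$ to the first coordinate. For $k\ge k_1$, we have $D_{k+1}\ge(1+hL)D_k+a_kE_{k,1}$. Hence
$$D_T\ge(1+hL)^{T-k_1}\big(3\sqrt L+\Xi\big),$$
where $\Xi$ is a linear combination of $Y_{0,1}$ and the $a_kE_{k,1}$ with coefficients in $[0,1]$. It is centered and has bounded variance. With probability at least $1-C/L$, we therefore have $D_T\ge2^{t_1L}\sqrt L$. Together with Step 6 and $\mu_T\le C$, this proves the theorem. ∎

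### 3.3 A Matching Upper Bound

A single lattice increment has no density, so the usual change of measure is unavailable. We instead apply a change of measure to whole blocks of steps, after a small amount of smoothing. The smoothing occurs only in the proof.

Assume $T\ge CL\log T$. Let $n=\lfloor c_2T/L\rfloor$ and $\tau=nh\asymp1/L$, where $c_2\le1$ is small enough that $2\tau\operatorname{Lip}u_k\le1/5$. Partition the steps into consecutive blocks $B_0,\dots,B_{M-1}$ of lengths between $n$ and $2n$. Split each block into three consecutive parts of at least $n/4$ steps.

Let $\phi(x)=\mathbb Ee^{ix\xi}$. Choose a constant $\theta_0>0$ such that $|\phi(\theta A_k)|\le e^{-c\theta^2}$ for $|\theta|\le\theta_0$, and put $\theta_1=10L\sqrt{T\log T}$. Call a block *nonresonant* if each of its three parts $B'$ satisfies
$$\prod_{k\in B'}|\phi(\theta A_k)|\le T^{-10}\qquad\text{for all }\theta\in[\theta_0,\theta_1].$$
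Define
$$\rho_i=\begin{cases}h/L,&B_i\text{ nonresonant},\\ 10\sqrt{h\log T}/\theta_0,&B_i\text{ resonant},\end{cases}\qquad\quad \Gamma^2=dL\sum_i\rho_i^2 .$$

**Lemma 3.4.** The scalar variable $\sum_{k\in B_i}a_k\xi_k+\rho_iN$, with independent terms, has Fisher information at most $C/\tau$.

*Proof.* Let $f$ be the density of this variable divided by $\sqrt\tau$. Write $f=f_1*f_2*f_3$, giving each factor one part $B'$ and a third of the Gaussian variance. Each $f_j$ has bounded variance. With $\theta=t/\sqrt n$,
$$|\hat f_j(t)|=e^{-\rho_i^2\theta^2/(6h)}\prod_{k\in B'}|\phi(\theta A_k)| .$$
For $|\theta|\le\theta_0$, this is at most $e^{-ct^2}$.

Put $\theta_*=\theta_1$ for a nonresonant block and $\theta_*=\theta_0$ otherwise. In both cases $\rho_i^2\theta_*^2/h=100\log T$. Thus $|\hat f_j(t)|\le T^{-10}\min\{1,(\theta_*/\theta)^4\}$ for $|\theta|\ge\theta_0$. Since $\theta_*\sqrt n\le T^2$, we obtain $\int(1+t^2)|\hat f_j|\,dt\le C$.

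When $\hat f_1\hat f_2\hat f_3$ is differentiated at most twice, every term retains an undifferentiated factor. Hence $|\hat f|+|\hat f'|+|\hat f''|\le C\sum_j|\hat f_j|$. Fourier inversion gives $|f''(x)|\le C/(1+x^2)$.

Let $b(x)=\sup_{|y-x|\le1}|f''(y)|$. Taylor's formula and $f\ge0$ give $|f'|\le f/s+sb/2$ for $0<s\le1$. Taking $s=\sqrt{f/(f+b)}$ yields $f'^2/f\le\frac94(f+b)$, whose integral is bounded. ∎

The next lemma transfers the score error from $\gamma_d$ to a chain without drift.

**Lemma 3.5.** Let $\nu$ be the law of $\sigma N+\sum_kc_k\xi_k$, with independent terms, where $\sigma\ge c$, $\max c_k^2\le Ch$ and $|\sigma^2+\sum c_k^2-1|\le\delta$. Suppose that $\delta\ge h$ and that $\sqrt d\,\delta\log^3T$ is below a small constant. Then $d\nu^{\otimes d}/d\gamma_d\le e$ outside a set of $\nu^{\otimes d}$-measure $CT^{-20}$, and
$$\mathrm{TV}(\nu^{\otimes d},\gamma_d)\le C\sqrt d\,\delta\log^2T.$$

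*Proof.* Let $R=d\nu/d\gamma_1$, $I=[-7\sqrt{\log T},7\sqrt{\log T}]$ and $\Psi(z)=e^{-z^2/2}\int e^{zy}d\nu(y)$. For $x\in I$, Fourier inversion of the tilted density gives
$$R(x)=\int\Psi(x+it)\,d\gamma_1(t).$$
By symmetry, $\log\mathbb Ee^{z\xi}=z^2/2+O(|z|^4)$ for small complex $z$. Therefore $\Psi(z)=1+O(\delta\log^2T)$ when $|z|=O(\sqrt{\log T})$. Also,
$$|\Psi(x+it)|e^{-t^2/2}\le\Psi(x)e^{-\sigma^2t^2/2},$$
so the range $|t|>C\sqrt{\log T}$ contributes $O(1/T)$. It follows that $|R-1|\le\eta:=C\delta\log^2T$ on $I$. Chernoff's bound gives $\nu(I^c)+\gamma_1(I^c)\le CT^{-24}$.

For $2\le q\le21\log T$, we have $R^q\le1+q(R-1)+q^2\eta^2$ on $I$. Hence $\int_IR^qd\gamma_1\le1+2q^2\eta^2$, and
$$\int_{I^d}(R^{\otimes d})^q\,d\gamma_d\le e^{2dq^2\eta^2}\le2.$$
The hypotheses imply $d\le T^2$, so both product measures give mass at most $CT^{-22}$ to the complement of $I^d$. Markov's inequality with $q=1+20\log T$ proves the first claim. The case $q=2$ gives $\int_{I^d}(R^{\otimes d}-1)^2d\gamma_d\le Cd\eta^2$, which proves the second. ∎

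**Proposition 3.6.** If $T\ge CL\log T$, then every $L$-Lipschitz score satisfies
$$d_{\rm BL}(X_T,\gamma_d)\le C\varepsilon+C\big(\Gamma+\sqrt d/T\big)\log^3T .$$

*Proof.* We may assume that $\varepsilon$ and $(\Gamma+\sqrt d/T)\log^3T$ are below a small constant.

*Step 1: delaying the drift by one block.* Let $k_i$ be the first step of $B_i$, with $k_M=T$. Take independent $N_i\sim\gamma_d$ and define
$$G_i=\sum_{k\in B_i}a_kE_k+\rho_iN_i,\qquad Z_0=Y_0,\qquad Z_{i+1}=Y_{k_i}+G_i,\qquad V_i=Y_{k_i}-Z_i .$$
Then $V_0=0$ and
$$Z_{i+1}=Z_i+V_i+G_i,\qquad V_{i+1}=h\sum_{k\in B_i}u_k(Y_k)-\rho_iN_i .$$
Let $\mathcal F_i$ be generated by $Y_0$ and all the randomness of the blocks before $B_i$. Both $Z_i$ and $V_i$ are $\mathcal F_i$-measurable, and $G_i$ is independent of $\mathcal F_i$. We compare $Z$ with the chain $Z^\circ_i=Y_0+\sum_{j<i}G_j$.

Write $\Xi_{i,k}=\sum_{k_i\le j<k}a_jE_j$, and set
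$$H_i=h\sum_{k\in B_i}|u_k(Y_k)|,\qquad U_i=h\sum_{k\in B_i}|u_k(Z_i+\Xi_{i,k})|^2 .$$
For $k\in B_i$, we have $|Y_k-Z_i-\Xi_{i,k}|\le|V_i|+H_i$. Thus $H_i\le\sqrt{2\tau U_i}+(|V_i|+H_i)/5$, which gives
$$|V_{i+1}|^2\le10\tau U_i+\tfrac14|V_i|^2+3\rho_i^2|N_i|^2.\tag{6}$$
Moreover, $\mathbb E[U_i\mid\mathcal F_i]=\Phi_i(Z_i)$, where $\Phi_i(z)=h\sum_{k\in B_i}\mathbb E|u_k(z+\Xi_{i,k})|^2$.

*Step 2: the error along $Z^\circ$.* By (2), Lemma 3.5 applies to $(Z_i^\circ+\Xi_{i,k})/\mu_k$ and to $Z_M^\circ/\mu_T$, with $\delta=Ch+\sum_j\rho_j^2$. Indeed, $\sqrt d\,\delta\le C(\sqrt d/T+\Gamma)$.

Let $\varepsilon_k^2=\mathbb E|u_k(\mu_kN)|^2$. The Lipschitz bound gives $|u_k(y)|\le\varepsilon_k+CL(|y|+\sqrt d)$. Use the density bound of Lemma 3.5 on its good set, and Cauchy–Schwarz on the complement. We get
$$\mathbb E|u_k(Z^\circ_i+\Xi_{i,k})|^2\le e\,\varepsilon_k^2+CT^{-10}(\varepsilon_k^2+L^2d).$$
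Put $\eta^2=\varepsilon^2+\Gamma^2+T^{-6}$. Since $L^2d\le T^4$,
$$\sum_i\mathbb E\Phi_i(Z_i^\circ)\le C\eta^2.\tag{7}$$

*Step 3: stopping.* Fix a constant $b>0$, to be chosen below. For a path $z$, let $\iota$ be the first $i<M$ with $\sum_{j\le i}\Phi_j(z_j)>b$, or $M$ if there is none. Put $F=\sum_{j<\iota}\Phi_j(z_j)\le b$. Let $P$ and $Q$ be the laws of $Z$ and $Z^\circ$ stopped at $\iota$. They are equivalent, because $G_i$ has a positive density.

Let $\Sigma=\mathbb E\sum_{i\le\iota}|V_i|^2$, which is finite. Multiply (6) by the $\mathcal F_i$-measurable indicator of $\{i<\iota\}$, take expectations and sum. This gives
$$\Sigma\le C\tau(\mathbb E_PF+\Gamma^2).$$
Given $Z_0,\dots,Z_i$, the law of $Z_{i+1}$ is a mixture of translates of the law of $Z_i+G_i$ by $V_i$. Convexity, Lemma 2.1(i) and (iii), and Lemma 3.4 therefore give
$$\Delta(P,Q)\le C\Sigma/\tau\le C_3(\mathbb E_PF+\Gamma^2),$$
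with $C_3$ independent of $b$. Choose $b=1/(2C_3)$. Lemma 2.1(ii) and (7) yield $\Delta(P,Q)\le C\eta^2$, and then $\Sigma\le C\eta^2$.

By (7) and Markov's inequality, $Q(\iota<M)\le C\eta^2$. Hence $P(\iota<M)\le C\eta$ and $\mathrm{TV}(Z_M,Z_M^\circ)\le C\eta$. Finally,
$$\mathbb E\min\{1,|Y_T-Z_M|\}\le P(\iota<M)+\sqrt\Sigma\le C\eta .$$
Divide by $\mu_T\ge1$ and apply the total variation bound of Lemma 3.5 to $Z_M^\circ/\mu_T$. ∎

It remains to count the resonant blocks.

**Theorem 3.7.** For lattice noise and every $L$-Lipschitz score,
$$d_{\rm BL}(X_T,\gamma_d)\le C\varepsilon+C\bigg(\sqrt{\frac{\mathcal T_r}T}+\frac{\sqrt d}T\bigg)\log^4T .$$

*Proof.* Put $T'=T/(C_4\log T)$, with $C_4$ large. We may assume $T'\ge\mathcal T_r\ge L^2$, since otherwise the bound is trivial. If $M_{\rm res}$ blocks are resonant, then
$$\Gamma^2\le CdLM_{\rm res}\,h\log T+Cdh^2.$$
By Proposition 3.6, it suffices to prove
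$$dLM_{\rm res}\le C\mathcal T_r.\tag{8}$$
Since $M_{\rm res}\le CL$, this holds when $\mathcal T_r=dL^2$. Assume from now on that $r<\infty$.

Let $D$ be the distance of a block's time interval from the zeros of $A'$, with $D=1$ if there are none. We claim that the block is nonresonant whenever
$$T'\max(D,1/L)^{2r-2}\ge L^3.\tag{9}$$

The function $A'$ has finitely many zeros $t^{(j)}$, with multiplicities $m_j\le r-1$, and $|A'(t)|\asymp\prod_j|t-t^{(j)}|^{m_j}$. Each part of the block contains $n'\asymp n$ consecutive steps whose time interval is at distance at least $c\tau$ from all the zeros. On this interval, $A'$ has constant sign and $|A'|\asymp\varsigma$ for some
$$c\max(D,1/L)^{r-1}\le\varsigma\le C.$$
Condition (9) gives $n\varsigma^2\tau^2\ge cC_4\log T$ and $T'\ge L^3$. By choosing $C_4$ large, we can therefore make $n\varsigma$ as large, and $\theta_1h$ as small, as we wish.

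Since $\xi$ is lattice and nondegenerate, $|\phi|$ has a period $\omega$ and equals one only on $\omega\mathbb Z$. Consequently, $|\phi(x)|\le\exp(-c\langle x/\omega\rangle^2)$.

Fix $\theta\in[\theta_0,\theta_1]$ and put $y=\min(1,\theta\varsigma\tau)$. The $n'$ points $x_k=\theta A(kh)/\omega$ are monotone, with gaps comparable to $\theta\varsigma h$. Their range has length at most $C\theta\varsigma\tau$. For $0<c_5<1$, the number of them within $c_5y$ of an integer is thus at most
$$C(1+\theta\varsigma\tau)\Big(1+\frac{c_5y}{\theta\varsigma h}\Big)\le C(1+n\theta_1h+c_5n).$$
This is at most $n'/2$ if we first choose $c_5$ small and then $C_4$ large.

By (3), replacing $A(kh)$ with $A_k$ moves each point by at most $C\theta h\le c_5y/2$, again for large $C_4$. It follows that
$$\sum_k\langle\theta A_k/\omega\rangle^2\ge cny^2\ge cn\varsigma^2\tau^2\ge cC_4\log T .$$
This proves the claim.

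If $\mathcal T_r=L^{2r+1}$, every block satisfies (9), so $M_{\rm res}=0$. In the remaining case, $r\ge2$ and $\mathcal T_r=dL^2w_*=L^3w_*^{2-2r}$. Every block with $D\ge w_*$ then satisfies (9). Hence $M_{\rm res}\le CLw_*$, which is (8). ∎

The two bounds together determine the step complexity.

**Theorem 3.8.** Let the schedule have order $r$, and let $L\ge C$ and $d\ge C\log L$. Then
$$T^*(d,L)=\begin{cases}\Theta(\sqrt d)&\text{for Gaussian noise},\\ \widetilde\Theta(\sqrt d+\mathcal T_r)&\text{for lattice noise}.\end{cases}$$

*Proof.* Proposition 3.1 and Theorem 3.7 give the upper bounds, as well as $T^*\ge c\sqrt d$.

For the remaining bound, let $w$ be the point nearest to $w_*$ in the interval allowed by Theorem 3.3. Then $cw_*\le w\le Cw_*\log L$. By (4), condition (5) holds for all $T\le T_1:=c\mathcal T_r/\log^CL$. If $T_1\ge\lceil L^2\rceil$, take $T=\lfloor T_1\rfloor$. Otherwise take $T=\lceil L^2\rceil$ and the largest allowed $w$. These satisfy (5) because $d\ge C\log L$ and $L$ is large.

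In both cases, Theorem 3.3 gives a score with $\varepsilon^2\le CL^{-1}\log L\le\varepsilon_0^2$ and $d_{\rm BL}(X_T,\gamma_d)\ge1-C/L$. Hence $T^*>T$, and $T^*\ge T_1$. ∎

**Remark 3.9.** If $\xi$ has a density, then $\sup_{|x|\ge c}|\phi(x)|<1$, so every block is nonresonant once $T\ge CL\log T$. Proposition 3.6 then gives $T^*=\widetilde O(\sqrt d+L)$ for every schedule. We do not claim that the term $L$ is needed.

### 3.4 Extension to Arbitrary Data

The next bound compares two samplers that share a score, so it needs no assumption on the data. It follows the coupling argument of Choi and Fan (2025), but applies Grönwall's inequality only within blocks.

We use the theorem of Komlós, Major and Tusnády (1976). For centered $\xi$ with variance one and an exponential moment, i.i.d. copies $\xi_j$ and i.i.d. standard normals $N_j$ can be coupled so that, for all $x\ge0$,
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{j\le k}(\xi_j-N_j)\Big|>C\log n+x\Big)\le Ce^{-cx}.$$

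**Theorem 3.10.** Let the $s_k$ be any $L$-Lipschitz maps. Let $X_T$ and $X_T^{\rm G}$ be the outputs with noise $\xi$ and with Gaussian noise. Then
$$d_{\rm BL}(X_T,X_T^{\rm G})\le CL\sqrt{d/T}\,\log T .$$

*Proof.* We may assume $T\ge CL\log T$ and use the blocks of Section 3.3. Couple the noises as above, independently over blocks and coordinates. Let $Z_0=Y_0$, and let $Z_{i+1}$ be the result of running (1) through $B_i$ from $Y_{k_i}$ with the Gaussian noise. Put $V_i=Y_{k_i}-Z_i$.

By (3), $\sum_k|a_{k+1}-a_k|\le C\sqrt h$. Summation by parts and Grönwall's inequality within a block give
$$\mathbb E|V_i|^2\le Cdh\log^2T.$$

Let $\mathsf K_i$ be the Gaussian transition kernel through $B_i$. Start a Gaussian chain at $z+v$, and subtract $(1-j/|B_i|)v$ from its state after $j$ steps. The shifted chain starts at $z$ and has the same endpoint. Its drift differs from $u_k$ by at most $C|v|/\tau$. The chain rule and data processing for KL divergence give
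$$\mathrm{KL}\big(\mathsf K_i(z+v)\,\|\,\mathsf K_i(z)\big)\le C|v|^2/\tau .$$
By convexity and a second use of the chain rule,
$$\mathrm{KL}(Z_M\,\|\,\mu_TX^{\rm G}_T)\le\frac C\tau\sum_i\mathbb E|V_i|^2\le CL^2dh\log^2T .$$
Pinsker's inequality and the bound on $\mathbb E|V_M|^2$ complete the proof. ∎

Thus $\widetilde O(dL^2)$ steps always suffice to match the Gaussian sampler to fixed accuracy. Under the hypotheses of Theorem 3.8, this order is necessary whenever $d\le L$ or $r=\infty$. Indeed, at $T=dL^2/\mathrm{polylog}\,L$ the score of Theorem 3.3 makes the lattice sampler fail, while the Gaussian sampler with that score is accurate by Proposition 3.1.

## 4 EXAMPLES

**Setup:** We apply the theorems to the noises implemented by Choi and Fan (2025). Rademacher noise and their three-point "discrete Gaussian" on $\{0,\pm\sqrt3\}$ are lattice. Their uniform, triangular, arcsine and Laplace noises are symmetric and have densities.

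The order of a schedule can be read from $A'/A=(\beta'+\beta^2)/(2\beta)$. For the linear schedule of Song et al. (2021), this has exactly one zero. The zero is simple and occurs at $\beta=\sqrt{19.9}$, the inflection point of $\bar\alpha$.

**Result:** Table 1 lists the step complexity of lattice noise, up to logarithms. In the setting of its last column, Gaussian noise and the four noises with densities all have complexity $\widetilde\Theta(\sqrt d)$.

*Table 1: Step complexity with lattice noise.*

| Schedule | $r$ | $T^*(d,L)$ | At $L=\sqrt d$ |
|---|---|---|---|
| Constant $\beta$ | $1$ | $\sqrt d+\min\{dL^2,\ L^3\}$ | $d^{3/2}$ |
| Linear, $\beta=20-19.9t$ | $2$ | $\sqrt d+\min\{dL^2,\ d^{2/3}L^{7/3},\ L^5\}$ | $d^{11/6}$ |
| Affine signal curve, $\beta=1/(t+a)$, $a>0$ | $\infty$ | $dL^2$ | $d^2$ |

## 5 DISCUSSION

For convergence in distribution, the exponential constant in the Grönwall analysis of noise substitution can be reduced to a factor $L$. With lattice noise, the dependence on $L$ cannot be removed, even for Gaussian data and a score of vanishing error. The cost is largest when the signal curve is nearly straight somewhere, because consecutive increments then lie on nearly the same lattice. Uniform noise, which is also cheap to generate, obeys the smaller bound of Remark 3.9.

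These are worst-case statements in exact arithmetic. The failing score is built for a given step count and schedule, so it does not conflict with the sample quality that Choi and Fan observe for trained networks. We impose regularity in space only, whereas they also assume regularity in time and a size bound on the drift. Our constants depend on the schedule, and the two bounds differ by logarithmic factors. The exact threshold for non-Gaussian data, when $d\gg L$ and $r$ is finite, remains open.

## References

- J. Altschuler and S. Chewi (2024). Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- S. Bobkov, G. Chistyakov and F. Götze (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159.
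- D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang (2023a). Sampling is as easy as learning the score. *ICLR*.
- S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu and A. Salim (2023b). The probability flow ODE is provably fast. arXiv:2305.11798.
- J. Choi and C. Fan (2025). Diffusion models under alternative noise: Simplified analysis and sensitivity. arXiv:2506.08337.
- S. Duffield, M. Aifer, D. Melanson, Z. Belateche and P. J. Coles (2025). Lattice random walk discretisations of stochastic differential equations. arXiv:2508.20883.
- M. B. Giles, M. Hefter, L. Mayer and K. Ritter (2018). Random bit multilevel algorithms for stochastic differential equations. arXiv:1808.10623.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
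- T. S. Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- B. Klartag and S. Sodin (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56.
- J. Komlós, P. Major and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
- G. Li, Y. Wei, Y. Chi and Y. Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Y. Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
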